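# A Tight Exponential Lower Bound on Causal Discovery for Linear Models under Randomized SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-phase algorithm of Wang and Chan learns a linear causal model on $N$ variables by building its Markov random field and then deleting redundant edges. Under ordinary faithfulness, deletion takes $O(N^2 2^N)$ tests. Under monotone faithfulness, they use the values of partial correlations to obtain polynomial time. We ask how much these values can save under ordinary faithfulness. Assuming the randomized Strong Exponential Time Hypothesis (SETH), we prove that they cannot lower the base 2. For no $\varepsilon>0$ can an algorithm decide from the exact covariance matrix, in time $2^{(1-\varepsilon)N}$ times a polynomial, whether one given edge is redundant. This holds for faithful, well-conditioned Gaussian models with positive weights in which all other adjacencies are known. The same bound holds for learning from $2^{o(N)}$ samples when every nonzero partial correlation has magnitude at least $N^{-\kappa}$, where $\kappa$ depends on $\varepsilon$.

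**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Bayesian networks, partial correlation, fine-grained complexity

## 1. INTRODUCTION

The SGS and PC algorithms [16] recover a Bayesian network by searching for sets that make pairs of variables conditionally independent. Both need exponentially many conditional independence (CI) tests in the worst case. TPDA [7] avoids this search by assuming monotone faithfulness. Wang and Chan [19] carry the idea over to linear models and give two algorithms. Their framework algorithm uses $O(N^2 2^N)$ tests. Their heuristic algorithm follows decreasing absolute partial correlations and takes $O(N^7)$ time, but its guarantee needs monotone faithfulness. Chickering and Meek [9] showed that the mutual information form of this assumption is highly restrictive. It is therefore natural to ask what can be done without it.

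The known exponential lower bounds treat a CI test as a black box that answers yes or no. For in-degree $d$, Mokhtarian et al. [14] prove that $\Omega(N^2+Nd2^d)$ tests are necessary and $O(N^2+Nd^22^d)$ suffice. Franquesa Monés et al. [10], building on [22], prove that verifying an equivalence class takes $2^s-s-1$ tests, where $s$ is the size of its largest undirected clique. These bounds do not apply to an algorithm that sees numerical values, because in a Gaussian model $O(N^2)$ covariances determine every answer. The NP-hardness theorem of Chickering, Heckerman and Meek [8] concerns discrete distributions that need not be faithful to a network on the observed variables, and it does not identify the base of the exponential.

In this paper, we show that under randomized SETH: (i) the base 2 of the framework algorithm is optimal among all algorithms that read the exact covariance matrix; (ii) it remains optimal for learning from subexponentially many samples, on models for which polynomially many samples suffice; (iii) both bounds hold when only one edge is in doubt. As in the black-box bounds, our hard networks are complete graphs with at most one edge missing. The new task is to hide the separating set in a matrix that the algorithm can read in full.

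There are two difficulties. The first is that a formula on $n$ variables must be encoded by about $n$ random variables, which leaves no room for clause gadgets. Subset Sum and quadratic constraints with small weights are natural candidates for such an encoding, but both can be solved faster than $2^n$ [11, 21]. We instead encode clauses as walks among the variables themselves. The second difficulty is that a missing edge requires a partial correlation to be exactly zero, and the value to be cancelled depends on the unknown solution. We give a low-rank encoding in which this value is a fraction with $o(n)$ bits, so it can be guessed. Its *denominator* then singles out the solution.

Several tools come from earlier work. The cycles in section 3.2 follow Ruzsa and Szemerédi [15] and Alon [3], and use Behrend's sets [4]. Abboud et al. [2] used such sets in a SETH lower bound for Subset Sum. Recovering a determinant from the denominators of a linear system's solution, and perturbing a matrix to obtain a cyclic vector, are techniques from computer algebra [1, 20].

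Section 2 states the theorems and the framework of the reduction. Section 3 gives the two encodings, and section 4 proves them correct. Section 5 gives matching upper bounds and two corollaries, and section 6 concludes.

## 2. THE REDUNDANT EDGE PROBLEM

### 2.1 Preliminaries

We write $M'$ for the transpose of $M$. A subscript $T$ restricts a square matrix to the rows and columns in $T$, and a vector or rectangular matrix to the rows in $T$.

**Definition 2.1** A **linear Gaussian model** on a directed acyclic graph (DAG) with vertex set $V$ sets each variable equal to a weighted sum of its parents plus an independent centered Gaussian disturbance of positive variance. Let $\Sigma$ be its covariance matrix and $\Theta=\Sigma^{-1}$. Its **Markov random field** joins $x$ and $y$ when $\Theta_{xy}\ne0$. An edge of the field is **redundant** if its ends are not adjacent in the DAG.

**Remark 2.1** The Schur complement $\Theta/T$ of the block $\Theta_T$ is the inverse covariance matrix of the variables outside $T$. Hence the partial correlation of $x$ and $y$ given $C$ is

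$$\rho_{xy\cdot C}=\frac{-(\Theta/T)_{xy}}{\sqrt{(\Theta/T)_{xx}(\Theta/T)_{yy}}},\qquad T=V\setminus(C\cup\{x,y\}).\tag{1}$$

**Definition 2.2** The model is **faithful** if $\rho_{xy\cdot C}=0$ exactly when $C$ d-separates $x$ and $y$. It has **margin** $\lambda$ if every nonzero partial correlation has magnitude at least $\lambda$. Faithfulness with a margin is known as strong faithfulness [17].

**Definition 2.3** A **one-edge model** is a faithful linear Gaussian model with two marked vertices $u,v$ such that:

1. the Markov random field is complete, and every pair except possibly $\{u,v\}$ is adjacent in the DAG;
2. all edge weights are positive, and $\Sigma$ has condition number at most 2;
3. the signed value $\rho_{uv\cdot C}$ strictly increases whenever a vertex is removed from $C$.

The **redundant edge problem** is to decide, for a one-edge model, whether $\{u,v\}$ is redundant. An algorithm may be randomized, with error at most $1/3$. It may behave arbitrarily on other inputs.

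**Definition 2.4** **Randomized SETH** [12] states that for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $n$ variables in time $O(2^{(1-\varepsilon)n})$.

Our main results are as follows. In both, $N$ is the number of variables in the model.

**Theorem 2.1** Assume randomized SETH and let $\varepsilon>0$. No algorithm that is given the exact rational covariance matrix, written in $b$ bits, solves the redundant edge problem in time $2^{(1-\varepsilon)N}b^{O(1)}$. This holds even for models with margin $2^{-N^{3/4}}$.

**Theorem 2.2** Assume randomized SETH. For every $\varepsilon>0$ there is a $\kappa$ such that no algorithm solves the redundant edge problem for margin $N^{-\kappa}$ from $m$ independent samples in time $t$, if $t\sqrt m\le2^{(1-\varepsilon)N}$.

Here $m\le t$ are efficiently computable functions of $N$, and samples are rounded to polynomially many bits.

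We reduce from a restricted form of satisfiability. A **$(k,D)$-formula** is a $k$-CNF in which each variable occurs in at most $D$ clauses. We identify an assignment with its set of true variables. Constants in asymptotic notation may depend on $k$ and $D$.

**Lemma 2.1** Assume randomized SETH. For every $\varepsilon>0$ there are $k,D$ such that no algorithm running in time $O(2^{(1-\varepsilon)n})$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable $(k,D)$-formula.

**Proof:** We use two published results. By [5], the optimal randomized exponents of $k$-SAT and of $k$-SAT with at most one solution have the same limit as $k\to\infty$. By the sparsification lemma [12, 13], for every $k$ and $\eta>0$ there is a $D$ such that any $k$-CNF can be rewritten, in time $2^{\eta n}n^{O(1)}$, as an equivalent disjunction of at most $2^{\eta n}$ $(k,D)$-formulas on the same variables.

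Suppose the lemma fails for some $\varepsilon$. Given a $k$-CNF with at most one solution, sparsify it with $\eta=\varepsilon/2$. Run the assumed algorithm twice on each part, with a time limit, and check its outputs. If the formula is satisfiable, some part is uniquely satisfiable. This decides the formula in time $2^{(1-\varepsilon/2)n}n^{O(1)}$ for every $k$, which by [5] contradicts randomized SETH. ∎

From now on, $F$ is a uniquely satisfiable $(k,D)$-formula without tautological clauses. Every variable occurs in $F$, by uniqueness. We may assume that the solution has at least two true variables, since the other assignments can be checked directly.

### 2.2 Framework of the Reduction

Let $W$ be an index set containing the variables of $F$. Let $A$ be a symmetric matrix and $a$ a vector, both indexed by $W$ and with positive integer entries. Put

$$\Lambda=1+\sum_{x,y}A_{xy}+2\sum_x a_x .$$

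For an integer $z\ge4\Lambda^2$ and a rational $\tau\in[0,1]$, define a matrix on $W\cup\{u,v\}$ by

$$\Theta=\begin{pmatrix}zI-A&-a&-a\\-a'&z&\tau\\-a'&\tau&z\end{pmatrix}.\tag{2}$$

We call $(A,a,z,\tau)$ a **candidate**. Absolute row sums give $\|\Theta-zI\|\le\Lambda$, so $\Theta$ is positive definite. For $T\subseteq W$, define

$$\varphi(T)=a_T'(zI-A_T)^{-1}a_T=\sum_{\ell\ge1}\mu_\ell(T)z^{-\ell},\qquad \mu_\ell(T)=a_T'A_T^{\ell-1}a_T.\tag{3}$$

We have $0\le\mu_\ell(T)\le\Lambda^{\ell+1}$ and $0\le\varphi(T)\le\Lambda^2/(z-\Lambda)\le1/2$. Since all entries of $A$ and $a$ are positive, $\varphi$ is strictly increasing under inclusion.

We say that $\varphi$ **isolates** $T^*$ with gap $\gamma>0$ if $|\varphi(T)-\varphi(T^*)|\ge\gamma$ for all $T\ne T^*$. The reduction rests on two facts, proved in section 4.

(I) Suppose that $\varphi$ isolates $T^*$, that $|T^*|\ge2$, and that $\tau=\varphi(T^*)$. Then marginalizing out any $x\in W$ gives a one-edge model, and its edge $\{u,v\}$ is redundant exactly when $x\in T^*$.

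(II) Without knowing the solution of $F$, we can list few candidates so that one of them isolates the solution and has the right $\tau$, either exactly or approximately.

**Algorithm 1: Framework of the reduction**

```
Data:   A formula F and a solver for the redundant edge problem
Result: The solution of F
begin
    foreach candidate (A, a, z, τ) in the list do
        Compute Σ as the inverse of matrix (2), and set T = ∅;
        foreach variable x of F do
            Run the solver O(log n) times on the model with x
              marginalized out, stopping each run at its time limit;
            if most runs answer "redundant" then add x to T;
        end foreach
        if T satisfies F then return T;
    end foreach
end
```

The output is always checked against $F$, so wrong candidates cost only time.

## 3. ENCODING A FORMULA IN ONE PARTIAL CORRELATION

Both encodings start by reducing $F$ to a constant number of counts. Consider a clause whose unnegated variables form $P$ and whose negated variables form $P_0$. The indicator that an assignment $T$ violates it is

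$$\sum_{P_1\subseteq P}(-1)^{|P_1|}\,\mathbf 1[P_0\cup P_1\subseteq T].$$

Call each nonempty set $P_0\cup P_1$, with its sign, a **term**. Terms from different clauses are kept distinct, and we fix an order on the variables of each term. Each term has at most $k$ variables, and each variable lies in between 1 and $2^kD$ terms.

Greedy coloring therefore gives the terms $O(1)$ colors so that terms of one color are pairwise disjoint and have the same size and sign. Let $n_c(T)$ be the number of terms of color $c$ contained in $T$.

**Remark 3.1** The counts $n_c(T)$ determine the number of violated clauses. Hence no other assignment has the same counts as the solution of $F$.

**Remark 3.2** We use Kronecker substitution. Suppose a polynomial in $Y_1,\dots,Y_e$ has nonnegative integer coefficients less than $B$, and degree less than $d_i$ in $Y_i$. Then its coefficients are the base-$B$ digits of its value at $Y_i=B^{d_1\cdots d_{i-1}}$. In particular, this value determines the polynomial.

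### 3.1 Path Encoding

This encoding is used for theorem 2.2. Let $W$ be the set of variables of $F$, and let $T^*$ be the solution.

Start with every entry of $A$ and $a$ equal to 1. For each term $(x_1,\dots,x_\ell)$ of color $c$, add indeterminates as follows:

- add $Y_{c,0}$ to $a_{x_1}$ and $Y_{c,\ell}$ to $a_{x_\ell}$;
- for $1\le i<\ell$, add $Y_{c,i}$ to both $A_{x_ix_{i+1}}$ and $A_{x_{i+1}x_i}$.

For $\ell\le k$, each $\mu_\ell(T)$ is a polynomial in $O(1)$ indeterminates. Its degree is at most $k+1$, and its coefficients are nonnegative and sum to $n^{O(1)}$. Apply one Kronecker substitution that is valid for all these polynomials. The entries of $A$ and $a$ become positive integers of size $n^{O(1)}$. Set $z=4\Lambda^{k+2}$.

Let $M=O(mn\log n)$ be the number of samples that algorithm 1 uses for one candidate. The list consists of this $(A,a,z)$ with every $\tau\in[0,1]$ that is a multiple of $\eta=1/(10\lceil\sqrt M\rceil)$.

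### 3.2 Cycle Encoding

For theorem 2.1, the list must contain the exact value $\varphi(T^*)$. We shorten this value by making $A$ have low rank. The counts will now be stored in traces of powers of $A_T$.

**Labels.** We first recall Behrend's construction. Among the vectors in $\{0,\dots,w-1\}^{22}$, at least $w^{20}/22$ have a common Euclidean length. Read these vectors as integers in base $2kw$. They form a set $\mathcal B\subseteq\{0,\dots,R\}$, where $R=(2kw)^{22}$. For $1\le i\le2k$ and $b_0,\dots,b_i\in\mathcal B$,

$$b_1+\dots+b_i=i\,b_0\quad\Longrightarrow\quad b_1=\dots=b_i=b_0,\tag{4}$$

because no carries occur and Euclidean balls are strictly convex. Take $w=O(n^{1/60})$ large enough to give each term its own label $(p,q,s)\in\mathcal B^3$. Then $R=O(n^{11/30})$.

**Links.** A **hub** is a pair of integers $(i,y)$ with $0\le i<k$ and $0\le y\le kR$. We call $i$ its level. There are $r=k(kR+1)$ hubs.

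Consider a term $(x_0,\dots,x_{\ell-1})$ with color $c$ and label $(p,q,s)$. Put $h_i=(i,p+iq)$ for $0\le i<\ell$, and $h_\ell=h_0$. Join $x_i$ to $h_i$ by a link of type $2i$, and to $h_{i+1}$ by a link of type $2i+1$. This gives a cycle of $2\ell$ links, which are two parallel links when $\ell=1$. The link of type $j$ has weight

$$Y_{c,j}\,S^{s}\quad\text{if }j<2\ell-1,\qquad\qquad Y_{c,j}\,S^{(2\ell-1)(R-s)}\quad\text{if }j=2\ell-1,$$

where $S$ and the $Y_{c,j}$ are indeterminates.

For each hub, add one **dummy variable**, joined only to that hub by a link whose weight is a further indeterminate $Y_*$. Let $W$ consist of the variables of $F$ and the dummies. Let $T^*$ consist of the solution and all dummies.

**Matrices.** Let $U$ be the $|W|\times r$ matrix whose entry $U_{xh}$ is the total weight of the links between $x$ and $h$. Put $L=(r+1)^2$. For a symmetric $r\times r$ matrix $Q$ and a vector $\alpha$, both with entries in $\{1,\dots,L\}$, define

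$$H=XI+Q,\qquad A=UHU',\qquad a=U\alpha,$$

where $X$ is one more indeterminate.

For $\ell\le k$, each $\operatorname{tr}(A_T^\ell)$ is a polynomial in $O(1)$ indeterminates. Its degree is $O(R)$ in $S$ and at most $2k$ in each of the others. Its coefficients are nonnegative and sum to $n^{O(1)}$, uniformly in $Q$ and $T$. Apply one Kronecker substitution, independent of $Q$ and $\alpha$, that is valid for all these polynomials. Since $U$ has no zero row, the entries of $A$ and $a$ become positive integers. Each has $O(R\log n)$ bits.

**The list.** For each $(Q,\alpha)$, put

$$K=\lceil r(r+1)\log_2(2\Lambda)\rceil,\qquad z_0=16\,(2K)^r(r\Lambda)^{k+1}.\tag{5}$$

The list contains a candidate for every $(Q,\alpha)$, every integer $z$ with $z_0\le z<z_0+K$, and every fraction $\tau\in[0,1]$ with denominator at most $2z^r$.

## 4. COMPLEXITY ANALYSIS AND CORRECTNESS PROOF

### 4.1 Complexity Analysis

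In the path encoding, the solver is called on models with $N=n+1$ variables, and there are $O(\sqrt M)$ candidates. A rounded Gaussian sample with a given rational covariance matrix can be generated in polynomial time within total variation distance $2^{-2N}$. Algorithm 1 therefore takes time $t\sqrt m\,n^{O(1)}$.

In the cycle encoding, $N=n+r+1=n+o(n)$. We have $r=O(R)$, $K=n^{O(1)}$ and $\log z=O(R\log n)$. There are at most $L^{r^2+r}$ pairs $(Q,\alpha)$, and $O(z^{2r})$ fractions $\tau$ for each $z$. The list thus has length

$$2^{O(R^2\log n)}=2^{O(n^{11/15}\log n)}=2^{o(n^{3/4})}.$$

Each covariance matrix is rational and can be computed in time $n^{O(1)}$. With a solver as in theorem 2.1, algorithm 1 takes time $2^{(1-\varepsilon)n+o(n)}$.

### 4.2 Correctness Proof

We begin with fact (I).

**Proposition 4.1** Suppose that $\varphi$ isolates $T^*$ with gap $\gamma$, that $|T^*|\ge2$, and that $\tau=\varphi(T^*)$. For $x\in W$, delete row and column $x$ from $\Theta^{-1}$. The result is the covariance matrix of a one-edge model with margin $\gamma/z$. Its edge $\{u,v\}$ is redundant if and only if $x\in T^*$.

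**Proof:** Take a pair $\{y_1,y_2\}\ne\{u,v\}$ and a set $T$ disjoint from it. We have $\Theta_{y_1y_2}\le-1$. Passing to $\Theta/T$ changes this entry by at most $\Lambda^2/(z-\Lambda)\le1/2$. The diagonal entries of $\Theta/T$ lie in $(0,z]$. By (1), every partial correlation of this pair is at least $1/(2z)\ge\gamma/z$.

For the marked pair, (1) gives

$$\rho_{uv\cdot W\setminus T}=\frac{\varphi(T)-\tau}{z-\varphi(T)}.\tag{6}$$

This is zero for $T=T^*$ and has magnitude at least $\gamma/z$ otherwise. It is strictly increasing in $T$, because $\varphi$ is strictly increasing and $z>\tau$.

After $x$ is deleted, the remaining partial correlations are those with $x\in T$. Since $\{x\}\ne T^*$, the Markov random field is complete. By eigenvalue interlacing, the condition number is at most $(z+\Lambda)/(z-\Lambda)\le2$.

To obtain a linear model, order the remaining variables and regress each on its predecessors. Each coefficient has the sign of the corresponding partial correlation given the other predecessors. So all coefficients are positive, except possibly the one between $u$ and $v$.

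If $x\notin T^*$, put $u,v$ first. Their coefficient has the sign of (6) at $T=W$, which is positive because $W\supsetneq T^*$. The DAG is complete and no partial correlation vanishes, so the model is faithful.

If $x\in T^*$, use the order $W\setminus T^*,\ u,\ v,\ T^*\setminus\{x\}$. The coefficient between $u$ and $v$ is zero by (6). The vertices of $W\setminus T^*$ are common parents of $u$ and $v$, and those of $T^*\setminus\{x\}$ are common children. Hence $W\setminus T^*$ is the only set that d-separates $u$ and $v$, and no other pair can be d-separated. This matches the only vanishing partial correlation, so the model is faithful. ∎

Next we treat the path encoding.

**Proposition 4.2** In the path encoding, $\varphi$ isolates $T^*$ with gap $z^{-k}/2$.

**Proof:** Let the terms of color $c$ have size $\ell$. Before substitution,

$$\mu_\ell(T)=\sum_{y_1,\dots,y_\ell\in T}a_{y_1}A_{y_1y_2}\cdots A_{y_{\ell-1}y_\ell}a_{y_\ell}.$$

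To produce $Y_{c,0}\cdots Y_{c,\ell}$, each of the $\ell+1$ factors must supply a different one of these indeterminates. The two outer factors must supply $Y_{c,0}$ and $Y_{c,\ell}$. Terms of color $c$ are disjoint, so the walk stays in one term and traverses it forwards or backwards. The coefficient is therefore $2n_c(T)$. For $\ell=1$, the factor 2 comes from expanding $a_{y_1}^2$.

Let $T\ne T^*$. By remarks 3.1 and 3.2, the integers $\mu_\ell(T)$ and $\mu_\ell(T^*)$ differ for some $\ell\le k$. For the least such $\ell$, equation (3) gives

$$|\varphi(T)-\varphi(T^*)|\ge z^{-\ell}-\sum_{i>\ell}\Lambda^{i+1}z^{-i}\ge z^{-\ell}\Bigl(1-\frac{2\Lambda^{\ell+2}}z\Bigr)\ge\frac{z^{-k}}2.\qquad∎$$

**Proof of theorem 2.2:** Take $k,D$ from lemma 2.1 for $\varepsilon/2$. By propositions 4.1 and 4.2, the value $\tau^*=\varphi(T^*)$ gives one-edge models with margin $z^{-k-1}/2$. Since $z=n^{O(1)}$, this is at least $N^{-\kappa}$ for some $\kappa=\kappa(k,D)$. Suppose that a solver as in the theorem exists. On fresh samples from these models, all majority votes in algorithm 1 are correct with probability at least $9/10$.

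Some listed $\tau$ is within $\eta$ of $\tau^*$. Let $\Theta$ and $\Theta_*$ be the corresponding matrices. The matrix $\Theta_*^{-1/2}(\Theta-\Theta_*)\Theta_*^{-1/2}$ has at most two nonzero eigenvalues $\delta_i$, and $|\delta_i|\le\eta$. The Kullback–Leibler divergence between the two Gaussians is

$$\tfrac12\sum_i\bigl(\delta_i-\ln(1+\delta_i)\bigr)\le\eta^2.$$

By Pinsker's inequality, the two laws of $M$ samples are within total variation distance $\eta\sqrt{M/2}\le1/10$. Deleting coordinates and rounding cannot increase this distance, and the total error of the sample generator is $o(1)$.

Thus algorithm 1 finds the solution with probability at least $1/2$ for large $n$. Its running time is $2^{(1-\varepsilon)n}n^{O(1)}$, contradicting lemma 2.1. ∎

The cycle encoding needs three lemmas. The first shows that traces identify the solution.

**Lemma 4.1** In the cycle encoding, fix any listed $Q$. If $\operatorname{tr}(A_T^\ell)=\operatorname{tr}(A_{T^*}^\ell)$ for $1\le\ell\le k$, then $T=T^*$.

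**Proof:** By remark 3.2, the traces agree as polynomials. Taking coefficients of $X^\ell$ shows that $\operatorname{tr}((U_TU_T')^\ell)$ agrees with the same trace for $T^*$. For $\ell=1$, the coefficient of $Y_*^2$ counts the dummies, so $T$ contains all of them.

Let the terms of color $c$ have size $\ell$. By remark 3.1, it suffices to show that the coefficient of

$$Y_{c,0}\cdots Y_{c,2\ell-1}\,S^{(2\ell-1)R}$$

in $\operatorname{tr}((U_TU_T')^\ell)$ is $2\ell\,n_c(T)$.

The trace sums the weights of closed walks of $2\ell$ links that start at a variable and visit only variables in $T$. A walk with the displayed weight uses exactly one link of each type, all of color $c$. By the exponent of $S$ and (4), the terms supplying these links share the third label coordinate $s$.

A variable on the walk has exactly two links of color $c$. They belong to one term and have types $2i$ and $2i+1$ for some $i$. No link is repeated, so the walk uses both. Let $(p_i,q_i,s)$ be the label of this term. For $\ell=1$, the walk is already the cycle of one term.

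Let $\ell\ge2$. Links of color $c$ at a hub of level $i$ have type $2i-1$ or $2i$, modulo $2\ell$. Hence the walk's links of these two types meet at one hub $(i,y_i)$. This gives

$$y_i=p_i+iq_i\ \ (0\le i<\ell),\qquad y_{i+1}=p_i+(i+1)q_i\ \ (0\le i<\ell-1),\qquad y_0=p_{\ell-1}.$$

Consequently,

$$q_0+\dots+q_{\ell-2}=y_{\ell-1}-y_0=(\ell-1)q_{\ell-1}.$$

By (4), all $q_i$ are equal. It follows that $p_i=y_0$ for all $i$. The labels coincide, so the walk is again the cycle of one term.

Conversely, each term of color $c$ inside $T$ gives $2\ell$ such walks, from $\ell$ starting variables and two directions. ∎

We now write $\varphi$ as a fraction. Put $\Gamma_T=U_T'U_T$, and define two polynomials in $z$ with integer coefficients:

$$\chi_T(z)=\det(zI-H\Gamma_T),\qquad \psi_T(z)=\alpha'\,\Gamma_T\operatorname{adj}(zI-H\Gamma_T)\,\alpha.$$

The identity $(zI-A_T)U_T=U_T(zI-H\Gamma_T)$ gives

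$$\varphi(T)=\psi_T(z)/\chi_T(z).\tag{7}$$

The polynomial $\chi_T$ is monic of degree $r$. Its nonzero roots are the nonzero eigenvalues of $A_T$, with multiplicity. So its roots have magnitude at most $\Lambda$, and their power sums are the traces in lemma 4.1. The next two lemmas show that we can avoid almost all cancellation in (7) at $T=T^*$.

**Lemma 4.2** For some listed $(Q,\alpha)$, the resultant $E=\prod_{\chi_{T^*}(\theta)=0}\psi_{T^*}(\theta)$ satisfies $0<|E|\le2^K$.

**Proof:** Write $A_*=A_{T^*}$ and $a_*=a_{T^*}$. Because $T^*$ contains all dummies, the column space $\mathcal U$ of $U_{T^*}$ has dimension $r$. As $Q$ ranges over all real symmetric matrices, $A_*$ restricts to every self-adjoint operator on $\mathcal U$. As $\alpha$ ranges over $\mathbb R^r$, the vector $a_*$ ranges over $\mathcal U$.

The Gram determinant of $a_*,A_*a_*,\dots,A_*^{r-1}a_*$ is therefore a nonzero polynomial in the free entries of $Q$ and $\alpha$. Its degree is at most $r^2+r<L$, so it is nonzero at some point with all coordinates in $\{1,\dots,L\}$.

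At this point, $a_*$ is a cyclic vector for $A_*$ on $\mathcal U$. Hence the eigenvalues $\theta_1,\dots,\theta_r$ on $\mathcal U$ are distinct and, as functions of $z$,

$$\frac{\psi_{T^*}(z)}{\chi_{T^*}(z)}=\sum_{i=1}^r\frac{\omega_i}{z-\theta_i},\qquad \omega_i>0,\quad\sum_i\omega_i=\|a_*\|^2\le\Lambda^2.$$

Thus the $\theta_i$ are the roots of $\chi_{T^*}$, and $\psi_{T^*}(\theta_i)=\omega_i\prod_{j\ne i}(\theta_i-\theta_j)$. Each of these $r$ values is nonzero and has magnitude at most $(2\Lambda)^{r+1}$. The bound follows from (5). ∎

The next proof adapts a classical argument of Erdős on products of consecutive integers.

**Lemma 4.3** Let $\chi,\psi$ be integer polynomials, with $\chi$ monic of degree $r$. Suppose their resultant $E$ satisfies $0<|E|\le2^K$. Among any $K$ consecutive integers there is a $z$ with $\gcd(\chi(z),\psi(z))\le(2K)^r$.

**Proof:** Write $g(z)$ for this gcd. It divides $E$, since $E$ lies in the ideal of $\mathbb Z[z]$ generated by $\chi$ and $\psi$.

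Fix a prime, and extend its valuation $\nu$ to a splitting field of $\chi$. The roots $\theta$ of $\chi$ are algebraic integers, so $\nu(z-\theta)\ge0$. Therefore

$$\nu(g(z))\le\min\Bigl\{\nu(E),\sum_\theta\nu(z-\theta)\Bigr\}\le\sum_\theta\min\{\nu(E),\nu(z-\theta)\}.$$

For each root $\theta$, choose an integer $z_\theta$ in the interval that maximizes $\nu(z_\theta-\theta)$. For every other $z$ in the interval, the ultrametric inequality gives $\nu(z-\theta)\le\nu(z-z_\theta)$. The product of $|z-z_\theta|$ over these $z$ has the form $i!\,(K-1-i)!$, which divides $(K-1)!$. Hence

$$\sum_z\nu(g(z))\le r\bigl(\nu(E)+\nu((K-1)!)\bigr).$$

This holds for every prime, so $\prod_z g(z)\le(|E|\,(K-1)!)^r\le(2K)^{Kr}$. The smallest of the $K$ factors is at most $(2K)^r$. ∎

**Proposition 4.3** In the cycle encoding, some listed candidate has $\tau=\varphi(T^*)$ and isolates $T^*$ with gap $1/(4z^{2r})$.

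**Proof:** Choose $(Q,\alpha)$ by lemma 4.2. By lemma 4.3, choose a listed $z$ for which $g=\gcd(\chi_{T^*}(z),\psi_{T^*}(z))\le(2K)^r$.

Write $\chi_T(z)=z^r+\sum_{i=1}^r e_i(T)z^{r-i}$. The $e_i(T)$ are integers with $|e_i(T)|\le(r\Lambda)^i$. Thus, for every $T$,

$$|\chi_T(z)-z^r|\le2r\Lambda z^{r-1},\qquad z^r/2\le\chi_T(z)\le2z^r.\tag{8}$$

In particular, $\varphi(T^*)$ is one of the listed fractions $\tau$.

Suppose that $\varphi(T)=\varphi(T^*)$. The reduced denominator of this number is $\chi_{T^*}(z)/g$. By (7), it divides both $\chi_T(z)$ and $\chi_{T^*}(z)$. But (5) and (8) give

$$\frac{\chi_{T^*}(z)}g\ge\frac{z^r}{2(2K)^r}\ge8r\Lambda z^{r-1}>|\chi_T(z)-\chi_{T^*}(z)|.$$

Hence $\chi_T(z)=\chi_{T^*}(z)$.

If the coefficients $e_i(T)$ and $e_i(T^*)$ first differed at an index $i\le k$, this equality would give

$$z^{r-i}\le2\sum_{j>i}(r\Lambda)^jz^{r-j}\le4(r\Lambda)^{i+1}z^{r-i-1},$$

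contrary to (5). So $e_1,\dots,e_k$ agree. By Newton's identities, the first $k$ traces agree, and lemma 4.1 gives $T=T^*$.

Finally, distinct fractions with denominators at most $2z^r$ differ by at least $1/(4z^{2r})$. ∎

**Proof of theorem 2.1:** Suppose that such a solver exists, and take $k,D$ from lemma 2.1 for $\varepsilon/2$. Consider the candidate of proposition 4.3. By proposition 4.1, every input that algorithm 1 gives the solver for this candidate is a one-edge model. Its margin is

$$1/(4z^{2r+1})=2^{-O(R^2\log n)},$$

which exceeds $2^{-N^{3/4}}$ for large $n$. The majority votes therefore recover the solution of $F$ with probability at least $9/10$. By section 4.1, the running time is $2^{(1-\varepsilon)n+o(n)}$, contradicting lemma 2.1. ∎

## 5. CONSEQUENCES

### 5.1 Matching Upper Bounds

The framework algorithm of [19] makes $O(N^22^N)$ tests. On a rational covariance matrix, each can be performed exactly in polynomial time. So the base 2 in theorem 2.1 is attained.

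For theorem 2.2, let $\lambda=N^{-\kappa}$ and $\delta=\lambda/10$. With $O(N/\lambda^2)$ samples, the sample covariance matrix satisfies $(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma$ with high probability [18, section 4.6]. These inequalities pass to principal submatrices and their Schur complements. Every partial correlation is therefore estimated within $2\delta/(1-\delta)<\lambda/2$, and exhaustive search with threshold $\lambda/2$ succeeds. Polynomially many samples and time $2^NN^{O(1)}$ thus suffice.

### 5.2 Sparse Networks and Principal Minors

The algorithm of [14] takes $2^d$ times a polynomial on networks of in-degree $d$. Access to numerical values cannot improve this base either.

**Corollary 5.1** Assume randomized SETH and let $\varepsilon>0$. No algorithm finds the skeleton of every faithful linear Gaussian model from its $b$-bit covariance matrix in time $2^{(1-\varepsilon)d}b^{O(1)}$. Here $d$ may be the maximum in-degree or the maximum degree of the Markov random field. This holds even for $d\le(\log_2N)^2$.

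**Proof:** Pad a one-edge model on $N_0$ variables with independent standard Gaussians until it has $N=2^{\lceil\sqrt{N_0}\rceil}$ variables. Then $d<N_0\le(\log_2N)^2$, and the input grows by a factor $2^{O(\sqrt{N_0})}$. Apply theorem 2.1 with $\varepsilon/2$. ∎

Deciding whether a matrix has a singular principal submatrix is NP-complete [6]. Our encoding shows that checking all $2^N$ submatrices has the optimal base, even for symmetric matrices.

**Corollary 5.2** Assume randomized SETH and let $\varepsilon>0$. No algorithm decides in time $2^{(1-\varepsilon)N}b^{O(1)}$ whether a symmetric rational $N\times N$ matrix of $b$ bits has a zero principal minor.

**Proof:** For the candidate of proposition 4.3, consider

$$\begin{pmatrix}zI-A&a\\a'&\tau\end{pmatrix}.$$

Principal minors that omit the last index are positive. The others equal $\det(zI-A_T)(\tau-\varphi(T))$, and vanish only for $T=T^*$. After row and column $x$ are deleted, a zero principal minor remains exactly when $x\notin T^*$. Use this test in algorithm 1. ∎

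## 6. CONCLUDING REMARKS

Under randomized SETH, exhaustive search in the second phase of the two-phase algorithm has the optimal exponential rate for faithful linear Gaussian models. This remains true when: (i) only one adjacency is unknown; (ii) the weights are positive and the covariance matrix is well conditioned; (iii) the signed partial correlation of the disputed pair is monotone in the conditioning set. Property (iii) differs from monotone faithfulness, which ties changes in the absolute value to the blocking of paths, so our results do not conflict with the polynomial bound of [19]. They show that some assumption beyond faithfulness is needed even to reach time $1.99^N$.

Both theorems are worst-case statements about carefully chosen weights. Theorem 2.1 allows exact input but has a margin smaller than any inverse polynomial. Theorem 2.2 has an inverse polynomial margin but charges for samples. We have not proved the base 2 bound for exact input and inverse polynomial margin together.

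## 7. REFERENCES

[1] J. Abbott, M. Bronstein, and T. Mulders. Fast deterministic computation of determinants of dense matrices. In *Proc. ISSAC*, 1999.

[2] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In *Proc. SODA*, 2019.

[3] N. Alon. Testing subgraphs in large graphs. *Random Structures & Algorithms*, 21, 2002.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

[5] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique k-SAT: An isolation lemma for k-CNFs. *J. Comput. Syst. Sci.*, 74, 2008.

[6] R. Chandrasekaran, S. N. Kabadi, and K. G. Murty. Some NP-complete problems in linear programming. *Oper. Res. Lett.*, 1, 1982.

[7] J. Cheng, R. Greiner, J. Kelly, D. Bell, and W. Liu. Learning Bayesian networks from data: An information-theory based approach. *Artif. Intell.*, 137, 2002.

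[8] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *J. Mach. Learn. Res.*, 5, 2004.

[9] D. M. Chickering and C. Meek. On the incompatibility of faithfulness and monotone DAG faithfulness. *Artif. Intell.*, 170, 2006.

[10] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[11] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *J. ACM*, 21, 1974.

[12] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

[14] E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2020.

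[15] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, 1978.

[16] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

[17] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 41, 2013.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Z. Wang and L. Chan. An efficient causal discovery algorithm for linear models. In *Proc. KDD*, 2010.

[20] D. H. Wiedemann. Solving sparse linear equations over finite fields. *IEEE Trans. Inf. Theory*, 32, 1986.

[21] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 348, 2005.

[22] J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence queries. In *Proc. AISTATS*, 2024.
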